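# Model reduction of parametric ordinary differential equations via autoencoders: global convergence without the Grönwall factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dynamical Reduced Embedding, a method that compresses a parametric ordinary differential equation (ODE) with an autoencoder and integrates a learned latent equation. Its known error bound grows exponentially with the final time. We replace the exponential by a linear factor when the training data have the same dimension as the latent space. This condition can be arranged for every Lipschitz solution map and every latent dimension larger than the number of parameters. The bound holds for arbitrary networks with small residuals and does not refer to an exact autoencoder. It is attained up to an absolute constant, and the exponential returns if the condition is dropped. A correction step removes the linear factor as well. For smooth problems we obtain a bound in terms of the empirical loss, with the optimal rate in the number of training trajectories.

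## 1 Introduction

Optimization, inverse problems and uncertainty quantification require the solution of a large system of ODEs for many parameter values. Autoencoder-based reduced models lower this cost by evolving a few latent variables. Their networks are usually trained on one or a few time steps and then used over many steps, so one needs to know how the training errors accumulate.

For the Dynamical Reduced Embedding (DRE), Ballini, Gambarini, Fumagalli, Formaggia, Scotti and Zunino [1, Theorem 6] bound the global error on $[0,T]$ by

$$L_\Psi(\varepsilon_{\Psi'}+\varepsilon_{F_n}T)\,e^{L_{F_n}T}+L_\Psi C_1\Delta t^P+\varepsilon_\Psi. \tag{1}$$

Here $\varepsilon_{\Psi'},\varepsilon_\Psi,\varepsilon_{F_n}$ are the distances of the networks from an exact encoder, decoder and latent vector field, and $L_\Psi,L_{F_n}$ are Lipschitz constants. The exponential is present even when the original system is stable. The three distances are unknown in practice, and the amount of data is not quantified.

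Related analyses have similar limitations. Latent dynamics models are analyzed in [2, 3], where accurate networks are shown to exist. The estimate in [4] separates the components of the error of a given model. The recent bounds in [5, 6, 7] pass from one-step errors to long predictions, with an amplification factor determined by the learned dynamics. The recovery of a vector field from a multistep loss is studied in [8, 9, 10].

The source of the amplification is well understood. Directions transversal to the data are not constrained by training and may carry spurious Lyapunov exponents, see [11] and its references. A related mechanism gives exponential lower bounds in imitation learning [12]. An exact conjugacy in equal dimensions has no such directions. A trained encoder, however, need not be injective, and a small loss gives no control on its derivative.

We show that continuity of the encoder is enough. When the dimensions match, a degree argument proves that the computed latent state is *exactly* the code of some snapshot. The error analysis can then be restarted from that snapshot, and Grönwall's lemma is needed only on short windows. What accumulates is a drift along the solution manifold. The topological tool is classical: it is the homotopy used to deduce invariance of domain from Borsuk's theorem [13, §4]. The Borsuk–Ulam theorem is used in [14] to show that the latent dimension cannot be smaller than that of the data. Our contributions are the restart argument, the sharp error law that it yields, and the resulting guarantee for trained networks.

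Section 2 gives the setting and lists the results. Section 3 contains the topological step, and Section 4 treats the time discretization. The convergence theorems are proved in Section 5, and Section 6 shows their sharpness. Two computations are deferred to the appendix.

## 2 Problem setup

Consider the $N$-ODE

$$\dot u_N=F_N(u_N;\mu),\qquad u_N(0)=u_{N0}(\mu), \tag{2}$$

with $\mu$ in a compact set $\mathcal P\subset\mathbb R^{a-1}$, $a\ge2$. All norms are Euclidean, and $\bar B(q,R)$ denotes a closed ball.

Fix any latent dimension $n\ge a$. We add $n-a$ *dummy parameters*, on which (2) does not depend, and identify $\mathcal P$ with $\mathcal P\times\{0\}\subset\mathbb R^{n-1}$. Varying them requires no further solution of (2). Fix a margin $0<r\le T$ and a compact set $\mathcal P^+\subset\mathbb R^{n-1}$ containing all points within distance $r$ of $\mathcal P$. The training domain is

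$$Q=[0,T+r]\times\mathcal P^+\subset\mathbb R^n .$$

We assume that (2) is solvable on $Q$, and write $u(q)=u_N(t;\mu)$ for $q=(t,\mu)$.

A *snapshot* $X(q)$ consists of $u(q)$ followed by a fixed, possibly empty, selection of the coordinates of $q$. We set $\mathcal M=X(Q)$ and assume that, for some $\Lambda,\sigma>0$,

$$|u(q)-u(q')|\le\Lambda|q-q'|,\qquad |X(q)-X(q')|\ge\sigma|q-q'|\qquad\text{if }|q-q'|\le r. \tag{3}$$

The second condition is a quantitative local injectivity. With the *full augmentation* $X(q)=(u(q),q)$ of [1, Observation 2], it holds with $\sigma=1$ for every ODE.

The encoder $E$, the decoder $D$ and the latent field $f:\mathbb R^n\to\mathbb R^n$ correspond to $N_{\Psi'},N_\Psi,N_{F_n}$ in [1]. We assume only that $E$ is continuous, $D$ is $L_D$-Lipschitz and $f$ is $L$-Lipschitz, with $L,L_D>0$. Fields that also receive $\mu$ are treated in Remark 2. Let $Z=E\circ X$, and let $\varphi_t$ be the flow of the $n$-ODE $\dot z=f(z)$.

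Given $\mu\in\mathcal P$, the DRE starts from $z^0=Z(0,\mu)$ and integrates the $n$-ODE numerically, producing $z^k$ at time $t_k=k\Delta t$. The reconstructed solution $\mathfrak u^k$ consists of the first $N$ components of $D(z^k)$. Throughout, $L\Delta t\le1$.

An *arc* is a curve $y(\theta)=X(q+\theta\mathbf e_1)$ whose argument stays in $Q$, where $\mathbf e_1$ is the time direction.

**Definition 1 (Residuals).** Let $\varepsilon,\zeta\ge0$ and $\rho>0$ be any numbers such that

$$|D(E(x))-x|\le\varepsilon\quad\text{for all }x\in\mathcal M, \tag{4a}$$

$$\Big|E(y(\theta))-E(y(0))-\int_0^\theta f(E(y(t)))\,dt\Big|\le\frac{\rho}{L}\quad\text{for all arcs and }0\le\theta\le \frac1L, \tag{4b}$$

$$|z^{k+1}-\varphi_{\Delta t}(z^k)|\le\zeta\,\Delta t\quad\text{for all steps}. \tag{4c}$$

We set $b=L_D(2\rho+\zeta)/L$.

If $Z$ is continuously differentiable in time, (4b) holds whenever $\rho\ge\sup_Q|\partial_tZ-f(Z)|$. This is the residual of the semi data-driven training of [1].

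### 2.1 Detailed outline

- **Theorem 1.** *Global convergence.* If $6LT(\varepsilon+b)\le\sigma r$, then
$$\max_{\mu\in\mathcal P}\max_{t_k\le T}|u_N(t_k;\mu)-\mathfrak u^k|\le3(\varepsilon+b)\Big(1+\frac{2\Lambda LT}{\sigma}\Big).$$
The full statement gains a further logarithmic factor.
- **Theorem 2.** *Drift correction.* Resetting the decoded time and parameters to their known values removes the factor $T$.
- **Theorem 3.** *Nonlinear stability.* On an invariant $n$-manifold, the growth rate of the error is the one-sided Lipschitz constant of $F_N$.
- **Theorem 4.** *Trained networks.* For a solution map with $s$ derivatives and $m$ training trajectories, all networks with bounded derivatives and small enough loss have error $O(Tm^{-s/(a-1)})$. With the correction, the error is $O(m^{-s/(a-1)})$.
- **Section 6.** *Sharpness.* The bound of Theorem 1 and the rate in $m$ are optimal. Without matching dimensions, the exponential in (1) cannot be removed.

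## 3 Autoencoders at matched dimension

By (4a), any $y,y'\in\mathcal M$ satisfy

$$|y-y'|\le2\varepsilon+L_D|E(y)-E(y')|. \tag{5}$$

Thus $E$ can fold $\mathcal M$ only at the scale $\varepsilon$. Such folds leave no holes in the image.

**Lemma 1 (Covering property).** *Let $\bar B$ be the closed unit ball of $\mathbb R^n$. Let $\chi:\bar B\to\mathcal M$ be continuous, with $|\chi(\xi)-\chi(\xi')|\ge c$ whenever $|\xi-\xi'|=1$, and put $x=\chi(0)$. If $w\in\mathbb R^n$ satisfies*

$$2\varepsilon+L_D|w-E(x)|<c,$$

*then $w=E(y)$ for some $y\in\chi(\bar B)$, and $|y-x|\le2\varepsilon+L_D|w-E(x)|$.*

*Proof.* For $\omega\in[0,1]$ and $\xi\in\bar B$, define

$$H_\omega(\xi)=E\Big(\chi\Big(\frac{\xi}{1+\omega}\Big)\Big)-E\Big(\chi\Big(\frac{-\omega\xi}{1+\omega}\Big)\Big)-(1-\omega)\big(w-E(x)\big).$$

If $|\xi|=1$, the two arguments of $\chi$ are at distance one. By (5), the difference of the first two terms then has norm at least $(c-2\varepsilon)/L_D>|w-E(x)|$. Hence no $H_\omega$ vanishes on the unit sphere.

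Borsuk's theorem [13, Theorem 4.1] states that a continuous odd map $\bar B\to\mathbb R^n$ without zeros on the sphere has odd degree. The map $H_1$ is odd. By homotopy invariance, $H_0=E\circ\chi-w$ has nonzero degree, and therefore a zero. The last assertion follows from (5). ∎

This is the only step that uses the equality of the two dimensions.

## 4 Analysis of the time discretization error

For a one-step method of order $p$, (4c) with $\zeta=O(\Delta t^p)$ is the usual local error estimate. Consider now a multistep method

$$\sum_{l=0}^P\alpha_lz^{k+l}=\Delta t\sum_{l=0}^P\beta_lf(z^{k+l}),\qquad\alpha_P=1, \tag{6}$$

of order at least $p\ge1$. Write $\sum_l\alpha_lx^l=(x-1)\gamma(x)$, with $\gamma(x)=\sum_{l<P}\gamma_lx^l$. The method is *strongly stable* if all roots of $\gamma$ lie in the open unit disk. This includes Forward Euler, all Adams methods and the convergent backward differentiation formulas. Such methods behave like one-step methods [15]. We need the following form of this fact, proved in the appendix.

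**Proposition 1 (Local defects).** *Let (6) be strongly stable, and let all solutions of the $n$-ODE satisfy $|z^{(p+1)}|\le M_p$. Suppose that (4c) holds with $\zeta=\zeta_0$ for $k\le P-2$. There are $c_0,C_0>0$, depending only on the method, such that for $L\Delta t\le c_0$ it holds for all $k$ with $\zeta=C_0(\zeta_0+M_p\Delta t^p)$.*

The constants do not depend on $T$. We next estimate the error on one time window.

**Lemma 2 (Error on a window).** *Let $y$ be an arc defined on $[0,\theta]$, with $\theta=j\Delta t$, and suppose that $z^k=E(y(0))$. Then*

$$L_D|z^{k+j}-E(y(\theta))|\le be^{L\theta},\qquad|D(z^{k+j})-y(\theta)|\le\varepsilon+be^{L\theta}.$$

*Proof.* Let $g(t)=|E(y(t))-\varphi_t(z^k)|$. Split $[0,t]$ into at most $1+Lt$ intervals of length at most $1/L$. By (4b),

$$g(t)+\frac\rho L\le\frac{2\rho}L+L\int_0^t\Big(g+\frac\rho L\Big).$$

Grönwall's lemma gives $g(\theta)\le2\rho e^{L\theta}/L$. By (4c),

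$$|z^{k+j}-\varphi_\theta(z^k)|\le\zeta\Delta t\sum_{i<j}e^{Li\Delta t}\le\zeta e^{L\theta}/L.$$

Adding the two estimates proves the first inequality, and (4a) gives the second. ∎

A single window $[0,T]$ gives the bound $\varepsilon+be^{LT}$, which has the form (1).

## 5 Approximation of the $n$-ODE by neural networks

### 5.1 Global convergence

**Theorem 1 (Global convergence).** *Assume (3) and (4), and define*

$$v=\frac{6L(\varepsilon+b)}{\sigma\log(e+\varepsilon/b)}.$$

*If $vT\le r$, then for every $\mu\in\mathcal P$ and $t_k\le T$ there is $q^k\in Q$ with*

$$|D(z^k)-X(q^k)|\le3(\varepsilon+b),\qquad|q^k-(t_k,\mu)|\le v\,t_k. \tag{7}$$

*In particular,*

$$\max_{\mu\in\mathcal P}|u_N(t_k;\mu)-\mathfrak u^k|\le3(\varepsilon+b)+\Lambda v\,t_k. \tag{8}$$

*Proof.* Set

$$\lambda=\log(e+\varepsilon/b),\qquad J=\Big\lfloor\frac{\lambda}{L\Delta t}\Big\rfloor,\qquad\tau=J\Delta t,\qquad R=\frac{3(\varepsilon+b)}\sigma.$$

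Since $\lambda\ge1\ge L\Delta t$, we have $\lambda/(2L)\le\tau\le\lambda/L$. Therefore

$$R\le v\tau,\qquad2\varepsilon+be^{L\tau}\le3\varepsilon+eb<\sigma R. \tag{9}$$

Fix $\mu\in\mathcal P$ and let $\mathcal C_t=\bar B((t,\mu),vt)$. Since $vT\le r\le T$, we have $v\le1$, and $\mathcal C_t\subset Q$ for $0\le t\le T$. We claim that, whenever $i\tau\le T$,

$$z^{iJ}=Z(q_i)\quad\text{for some }q_i\in\mathcal C_{i\tau}. \tag{10}$$

For $i=0$, take $q_0=(0,\mu)$. Assume (10). If $\theta\ge0$ and $i\tau+\theta\le T$, then $q_i+\theta\mathbf e_1\in\mathcal C_{i\tau+\theta}\subset Q$. Lemma 2 therefore applies to the arc starting at $X(q_i)$.

Suppose that $(i+1)\tau\le T$, and put $\bar q=q_i+\tau\mathbf e_1$. The first inequality in (9) gives $R\le r$ and

$$\bar B(\bar q,R)\subset\mathcal C_{(i+1)\tau}\subset Q.$$

By (3), the map $\chi(\xi)=X(\bar q+R\xi)$ satisfies the hypothesis of Lemma 1 with $c=\sigma R$. By Lemma 2 and (9),

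$$2\varepsilon+L_D|z^{(i+1)J}-Z(\bar q)|<\sigma R.$$

Lemma 1 provides $q_{i+1}\in\bar B(\bar q,R)$ with $z^{(i+1)J}=Z(q_{i+1})$. This proves (10).

Finally, write $t_k=i\tau+\theta$ with $0\le\theta<\tau$, and take $q^k=q_i+\theta\mathbf e_1$. Lemma 2, (9) and (10) give (7). The first condition in (3) then gives (8). ∎

The margin need only be $r=vT$, which tends to zero with the residuals. The constant $\Lambda$ is the sensitivity of the true solution and does not involve the networks. It may grow exponentially for chaotic systems. It is bounded independently of $T$ if $F_N$ has a uniformly negative one-sided Lipschitz constant and $F_N,u_{N0}$ are Lipschitz in $\mu$.

**Remark 1 (Comparison with (1)).** Suppose that an exact triple $(\Psi',\Psi,F_n)$ exists on $\mathcal M$, and that the networks approximate it within $\varepsilon_{\Psi'},\varepsilon_\Psi,\varepsilon_{F_n}$. The triangle inequality gives (4a) and (4b) with

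$$\varepsilon=\varepsilon_\Psi+L_D\varepsilon_{\Psi'},\qquad\rho=\varepsilon_{F_n}+3L\varepsilon_{\Psi'}.$$

All error sources in (1), including the time discretization, are then amplified at most linearly in $T$.

**Remark 2 (The parameter as an input).** In [1], the latent network $N_{F_n}(z,\mu)$ also receives $\mu$. There are two ways to cover this architecture.

First, apply Theorem 1 with $\mathcal P=\{\mu\}$, $\mathcal P^+=\bar B(\mu,r)$ and $f=N_{F_n}(\cdot,\mu)$. The online problem of [1] is unchanged, but (4b) must hold along the neighboring trajectories as well.

Second, with full augmentation, feed the network the decoded parameter $D_\mu(z)$ instead of the true one. If $N_{F_n}$ is $L'$-Lipschitz, then $f(z)=N_{F_n}(z,D_\mu(z))$ is $L'(1+L_D)$-Lipschitz. Its pointwise residual exceeds that of $N_{F_n}$ by at most $L'\varepsilon$.

### 5.2 Drift correction

With full augmentation, the decoder also returns an estimate $D_q(z)$ of $q=(t,\mu)$. The drift in (7) is then visible online and can be corrected, in the spirit of projection methods [16, §IV.4].

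Assume that $Z$ is $L_Z$-Lipschitz, and set

$$\tau=\Big\lfloor\frac1{L\Delta t}\Big\rfloor\Delta t\in\Big[\frac1{2L},\frac1L\Big],\qquad\varrho=2L_Z\varepsilon+\frac{3b}{L_D}. \tag{11}$$

At each time $i\tau\le T$ with $i\ge1$, replace the computed state $\tilde z$ by any $z$ such that

$$|z-\tilde z|\le\varrho,\qquad|D_q(z)-(i\tau,\mu)|\le\varepsilon, \tag{12}$$

and restart the integrator. Problem (12) has $n$ unknowns and does not involve $F_N$. Condition (4c) refers to the integration steps only.

**Theorem 2 (Error independent of the final time).** *If $4\varepsilon+2L_D\varrho\le\min\{r,1/(2L)\}$, then (12) is always solvable. For any choice of its solutions,*

$$\max_{\mu\in\mathcal P}\max_{t_k\le T}|u_N(t_k;\mu)-\mathfrak u^k|\le(1+2\Lambda)\varepsilon+3b.$$

*Proof.* We show that the corrected state at time $i\tau$ equals $Z(q_i)$ for some $q_i\in Q$ with $|q_i-(i\tau,\mu)|\le2\varepsilon$. The bound then follows from Lemma 2 and (3), because $e^{L\tau}<3$. The claim is clear for $i=0$.

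Assume it for $i$, and let $(i+1)\tau\le T$. Put $\bar q=q_i+\tau\mathbf e_1$ and $q^*=((i+1)\tau,\mu)$. Then $|\bar q-q^*|\le2\varepsilon$, and Lemma 2 gives $|\tilde z-Z(\bar q)|<3b/L_D$. Hence $z=Z(q^*)$ solves (12).

Any solution $z$ satisfies $|z-Z(\bar q)|<2\varrho$. With $R=2\varepsilon+2L_D\varrho$, we have

$$\bar B(\bar q,R)\subset\bar B(q^*,\min\{r,\tau\})\subset Q.$$

Lemma 1, with $\chi(\xi)=X(\bar q+R\xi)$ and $c=R$, gives $z=Z(q_{i+1})$ for some $q_{i+1}\in Q$. By (4a) and (12),

$$|q_{i+1}-q^*|\le|q_{i+1}-D_q(z)|+|D_q(z)-q^*|\le2\varepsilon.\qquad∎$$

### 5.3 Nonlinear stability

The restart argument needs neither augmentation nor global coordinates. In this subsection, fix the field $F_N$, with semiflow $\phi_t$. Let $\mathcal M\subset\mathbb R^N$ be a forward invariant topological $n$-manifold without boundary, and let $\mathcal K\subset\mathcal M$ be compact and forward invariant. The arcs in (4b) are now $y(\theta)=\phi_\theta(y(0))$, and $z^0=E(u_{N0})$. Lemmas 1 and 2 hold with the same proofs. Let $\nu\in\mathbb R$ satisfy

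$$\langle F_N(x)-F_N(y),x-y\rangle\le\nu|x-y|^2\qquad\text{for }x,y\in\mathcal M.$$

**Theorem 3 (Inherited stability).** *There is $\delta_0>0$, depending only on $\mathcal M$ and $\mathcal K$, such that for every $u_{N0}\in\mathcal K$,*

$$|u_N(t_k)-D(z^k)|\le\mathcal E(t_k):=6(\varepsilon+b)\Big(1+L\int_0^{t_k}e^{\nu t}\,dt\Big)$$

*whenever $\mathcal E(t_k)\le\delta_0$. In particular, if $\nu<0$ and $6(\varepsilon+b)(1+L/|\nu|)\le\delta_0$, this last quantity bounds the error for all times.*

*Proof.* Choose finitely many charts $\psi_j:\mathbb R^n\to\mathcal M$ whose images of the open unit ball cover $\mathcal K$. For small $\delta_0$, these images contain every point of $\mathcal M$ within distance $\delta_0$ of $\mathcal K$. At such a point $\psi_j(\xi_0)$, use $\chi(\xi)=\psi_j(\xi_0+\xi)$. By injectivity and compactness, the hypothesis of Lemma 1 holds with a constant $c>0$ independent of the point. Decrease $\delta_0$ so that $\delta_0\le c$.

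Let $\delta=3(\varepsilon+b)$, take $\tau=J\Delta t$ as in (11), and put $y_0=u_{N0}$. Suppose that $y_1,\dots,y_i\in\mathcal M$ satisfy $z^{lJ}=E(y_l)$ and $|y_l-\phi_\tau(y_{l-1})|\le\delta$. The map $\phi_t$ is $e^{\nu t}$-Lipschitz on $\mathcal M$. For $t=i\tau+\theta$ with $0\le\theta\le\tau$, telescoping gives

$$|\phi_\theta(y_i)-u_N(t)|\le\delta\sum_{l=1}^ie^{\nu(t-l\tau)}\le\delta\Big(1+\frac1\tau\int_0^te^{\nu t'}dt'\Big)\le\mathcal E(t)-\delta.$$

Together with Lemma 2, this proves the estimate on the current window. If $\mathcal E((i+1)\tau)\le\delta_0$, then $\phi_\tau(y_i)$ lies within $\delta_0$ of $\mathcal K$, and $2\varepsilon+be^{L\tau}<\delta\le c$. Lemmas 1 and 2 then provide $y_{i+1}$. Since $\mathcal E$ is increasing, induction completes the proof. ∎

No dissipativity is required of $f$. In this setting, the penalization of its one-sided Lipschitz constant suggested in [1] is not needed for a uniform error bound.

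### 5.4 Training

We now bound the residuals using finitely many inexact data. We use full augmentation, take $r\le1\le T$, and let $\mathcal P^+$ be a box. We make the following assumptions.

**Smoothness.** For an integer $s\ge1$, the map $u$ extends to $\mathbb R^n$ with weak derivatives of orders $0,\dots,s$ bounded by $B_0$. For $B\ge1$, let $\mathcal N_B$ be the set of triples $(E,D,f)$ whose weak derivatives of orders $1,\dots,s$ are globally bounded by $B$, and with $|f|\le B$. Derivatives are measured in operator norm, and we take $L=L_D=B$.

**Samples.** The samples are $\mu_1,\dots,\mu_M\in\mathcal P^+$. Every axis-parallel cube in $\mathcal P^+$ of side $H\ge h$ contains at least $c_1H^{n-1}M$ of them. A uniform grid has this property and requires $m=O(h^{-(a-1)})$ solutions of (2).

**Data.** With $\kappa=\Delta t_{\rm train}$ and $K\kappa=T+r$, the data are $x_i^j=(\mathrm v_i^j,j\kappa,\mu_i)$ for $0\le j\le K$, where $|\mathrm v_i^j-u(j\kappa,\mu_i)|\le\varepsilon_{\rm data}$.

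**Schemes.** Training uses a convergent method (6) of order at least $p$, where $1\le p\le s$. The online scheme satisfies $\zeta\le C_1\Delta t^p$. By Proposition 1, this holds uniformly on $\mathcal N_B$ for strongly stable methods with starting defects $O(\Delta t^{p+1})$.

The loss is the fully data-driven loss of [1], with weights $1$ and $\kappa^{-2}$:

$$\mathscr J=\frac1{M(K+1)}\sum_{i=1}^M\Big(\sum_{j=0}^K|x_i^j-D(E(x_i^j))|^2+\sum_{j=0}^{K-P}|g_i^j|^2\Big),$$

$$g_i^j=\frac1\kappa\sum_l\alpha_lE(x_i^{j+l})-\sum_l\beta_lf(E(x_i^{j+l})).$$

**Theorem 4 (Convergence of trained networks).** *For any triple in $\mathcal N_B$, set*

$$\Xi=(T\mathscr J)^{s/(2s+n)}+\varepsilon_{\rm data}+h^s+\Delta t_{\rm train}^p+\Delta t^p.$$

*There are $c,C>0$, depending only on $B,B_0,s,n,r,\mathcal P^+,c_1,C_1$ and the training scheme, such that the following hold.*

1. *If $T\Xi\le c$, then $\max_{\mu\in\mathcal P}\max_{t_k\le T}|u_N(t_k;\mu)-\mathfrak u^k|\le CT\,\Xi$.*
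2. *If $\Xi\le c$, the corrected scheme, with $\varepsilon$ and $b$ set to suitable constant multiples of $\Xi$, has error at most $C\,\Xi$.*
3. *If $B$ is large enough in terms of $B_0,s,n$, the infimum of $\mathscr J$ over the $\tanh$ networks in $\mathcal N_B$ with two hidden layers is at most $\varepsilon_{\rm data}^2$.*

*Proof.* Let $H=\max\{h,\kappa,(T\mathscr J)^{1/(2s+n)}\}$. Then $H^s\le\Xi$, so $H$ is small if $c$ is. The sum of all squares in the loss is at most $3MT\mathscr J/\kappa$. By the chain rule, $Z$, $f\circ Z$ and $D\circ Z-X$ have derivatives of orders $1,\dots,s$ bounded by $C$.

*Reconstruction residual.* A cube of side $H$ in $Q$ contains at least $c_1H^nM/(2\kappa)$ nodes $(j\kappa,\mu_i)$. At one of them, the squared reconstruction error is at most $6T\mathscr J/(c_1H^n)\le CH^{2s}$. At that node, $|D\circ Z-X|\le C(H^s+\varepsilon_{\rm data})$. Lemma 3(i) of the appendix, applied on each slab $[t,t+1]\times\mathcal P^+\subset Q$, gives (4a) with $\varepsilon=C\Xi$.

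*Dynamical residual.* Define

$$W(t,\mu)=Z(t,\mu)-\int_0^tf(Z(t',\mu))\,dt'.$$

Since $L\ge1$, (4b) with $\rho=C\Xi$ follows once we show that

$$|W(t',\mu)-W(t,\mu)|\le C\Xi\qquad\text{for }|t'-t|\le1. \tag{13}$$

Each cube of side $H$ in $\mathcal P^+$ contains a sample $\mu_i$ with

$$\kappa\sum_j|g_i^j|^2\le\frac{3T\mathscr J}{c_1H^{n-1}}\le CH^{2s}. \tag{14}$$

Fix such a sample. Put $\eta_j=E(x_i^j)-Z(j\kappa,\mu_i)$, so that $|\eta_j|\le B\varepsilon_{\rm data}$, and let

$$w_j=\sum_{l<P}\gamma_l\big(W((j+l)\kappa,\mu_i)+\eta_{j+l}\big).$$

The integral in the definition of $W$ has a bounded time derivative of order $p+1$. Its multistep truncation error is therefore $O(\kappa^{p+1})$. The factorization $\sum_l\alpha_lx^l=(x-1)\gamma(x)$ gives

$$|w_{j+1}-w_j|\le\kappa|g_i^j|+C\kappa(\varepsilon_{\rm data}+\kappa^p).$$

Choose an interval $I\subset[0,T+r]$ containing $t$ and $t'$, with grid endpoints and length between 1 and 3. Let $j_0$ be its first index. By (14) and the Cauchy–Schwarz inequality, $|w_j-w_{j_0}|\le C\Xi$ for every stencil contained in $I$.

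A convergent method has $\gamma(1)\ne0$. The function $G=W(\cdot,\mu_i)-w_{j_0}/\gamma(1)$ thus satisfies $|\sum_l\gamma_lG((j+l)\kappa)|\le C\Xi$ on these stencils. Lemma 3(ii) gives $|G|\le C\Xi$ on $I$, which proves (13) at $\mu_i$. The function $W(t',\cdot)-W(t,\cdot)$ has derivatives of order $s$ bounded by $C$. Lemma 3(i) extends (13) to all of $\mathcal P^+$.

We may therefore take $\varepsilon+b\le C\Xi$. Since $\sigma=1$, $\Lambda=B_0$ and $L_Z\le C$, assertions 1 and 2 follow from Theorems 1 and 2.

*Attainable loss.* The triple $E(u,q)=q$, $D=X$, $f=\mathbf e_1$ has $g_i^j=0$ by consistency, so its loss is at most $\varepsilon_{\rm data}^2$. Multiply $E$ and $D$ by rescaled smooth radial cutoffs, equal to one on balls large enough to leave the loss unchanged. Their derivatives of orders $1,\dots,s$ remain bounded in terms of $B_0,s,n$. Mollification preserves these bounds and changes the loss arbitrarily little.

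A smooth compactly supported map has the form $G\circ\tanh$, with $\tanh$ acting componentwise and $G$ smooth on the closed cube $[-1,1]^d$. Networks with one hidden $\tanh$ layer are dense in $C^s$ on compact sets [17, Theorem 3]. Approximating $G$ gives two-hidden-layer approximations in $C^s$ on the whole space. The loss is continuous under uniform convergence, so assertion 3 follows. ∎

In particular, for such $B$, every sequence of networks that asymptotically minimizes the loss in this class converges as $h,\Delta t,\Delta t_{\rm train},\varepsilon_{\rm data}\to0$. On a uniform grid, when $h^s$ dominates $\Xi$, the corrected error is $O(m^{-s/(a-1)})$. At fixed $B_0$ and $B$, its constant is independent of $T$, $N$ and the number of weights.

## 6 Analytical tests

In the first two tests, the $N$-ODE is $\dot u=0$ with $u(0)=\mu\in[0,1]$. We write the snapshots as $X=(t,u)$, so that $a=2$ and $\Lambda=\sigma=1$. The $n$-ODE is integrated exactly, so $\zeta=0$.

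### 6.1 Test 1: sharpness of the drift speed

**Proposition 2.** *For all $\varepsilon,\rho,L>0$, there are maps satisfying (4), with $n=2$ and $L_D=1$, whose error is at least $vt/48$ for $t\ge(2/L)\log(e+\varepsilon/b)$. For these times, the right-hand side of (8) is at most 60 times the error.*

*Proof.* Let $g(y)=L\operatorname{dist}(y,\varepsilon\mathbb Z)$, and let $\Phi_t$ be the flow of $\dot y=g(y)$. Take

$$E(t,u)=(t,\Phi_t(u)),\qquad D=\mathrm{Id},\qquad f(z)=(1,g(z_2)+\rho).$$

Each interval $[j\varepsilon,(j+1)\varepsilon]$ is invariant under $\Phi_t$, so (4a) holds. The pointwise dynamical residual equals $\rho$, and $b=2\rho/L$.

Put $x=\varepsilon/b$. The second latent coordinate increases, and it advances by $\varepsilon$ in each time interval of length

$$t_*=\int_0^\varepsilon\frac{dy}{g(y)+\rho}=\frac2L\log(1+x).$$

For $t\ge t_*$, the error is thus at least $\varepsilon t/(2t_*)$. The ratio $x/\log(1+x)$ is at least both $1/\log(e+x)$ and $x/\log(e+x)$. Hence

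$$\frac\varepsilon{t_*}=\frac{Lb}2\,\frac{x}{\log(1+x)}\ge\frac{Lb}4\,\frac{1+x}{\log(e+x)}=\frac v{24}.$$

For the stated times, $t\ge t_*$ and $vt\ge12(\varepsilon+b)$. The right-hand side of (8) is then at most $5vt/4$. ∎

On bounded sets, $f$ is a ReLU network. Replacing $E$ by a uniform network approximation changes the residuals and the solution arbitrarily little. So the linear growth and the logarithm in Theorem 1 are also optimal for networks.

### 6.2 Test 2: necessity of the matching conditions

Each example below drops one condition of Theorem 1. In all three, $\varepsilon=0$ and the dynamical residual along the true trajectories is $\rho$. Direct integration gives the error $\rho(e^{Lt}-1)/L$.

1. *A surplus latent dimension without a dummy parameter.* Take $n=3$, $E(t,u)=(t,u,0)$, $D(z)=(z_1,z_2+z_3)$ and $f(z)=(1,0,Lz_3+\rho)$.
2. *The true parameter as an input, with the residual measured only on its own trajectory.* Take $E=D=\mathrm{Id}$ and $f(z,\mu)=(1,L(z_2-\mu)+\rho)$.
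3. *No margin.* Take $E=D=\mathrm{Id}$, $f(z)=(1,L\max\{z_2-1,0\}+\rho)$ and $\mu=1$.

The same growth occurs for global minimizers of the loss. In the first example, replace $\rho$ by $L\operatorname{dist}(z_2,\{\mu_1,\dots,\mu_m\})$, and truncate the third component of $f$ to $[-L,L]$. This is a bounded, $\sqrt2L$-Lipschitz ReLU network, and the loss on exact data is zero.

Some $\mu\in[0,1]$ lies at distance at least $1/(2m)$ from all samples. For this $\mu$, we have $\dot z_3\ge L(z_3+1/(2m))$ as long as $z_3\le1/2$. The error at time $T$ is therefore at least

$$\min\Big\{\frac12,\frac{e^{LT}-1}{2m}\Big\}.$$

Without matching dimensions, a fixed small error for all minimizers thus requires exponentially many trajectories in $T$. With matching dimensions, Theorem 4 with $s=1$ requires $O(T)$ trajectories.

### 6.3 Test 3: optimality of the sampling rate

We use the standard bump argument. Consider $\dot u=-u+g(\mu)$ with $u(0)=0$, $\mathcal P=[0,1]^{a-1}$ and $T\ge1$. Take any deterministic method that observes $m$ trajectories, and run it with $g=0$. Some open cube of side comparable to $m^{-1/(a-1)}$ contains no sample.

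Let $g_0$ be a smooth bump in that cube, of height $cm^{-s/(a-1)}$. For small $c$, the solutions $\pm(1-e^{-t})g_0(\mu)$ satisfy the smoothness assumption of Section 5.4, and they produce the same data. For one of them, the error at $t=1$ is at least $(1-e^{-1})cm^{-s/(a-1)}$. The rate of the corrected scheme is therefore optimal.

## 7 Conclusions

The exponential factor in the global error of the DRE comes from directions in the input of the latent network that the training data do not explore. Once the data fill these directions, the error grows at most linearly in time, at a speed that we determined up to an absolute constant. A low-dimensional correction removes this growth. For networks with bounded derivatives, the estimates follow from the empirical loss and give the optimal rate in the number of trajectories.

Some questions remain open. Proposition 1 does not cover weakly stable multistep methods. We have also not bounded the network size, or the optimization effort, needed to reach a given loss.

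## Appendix A. Local defects and sampling inequalities

**Proof of Proposition 1.** Let $d^k=z^{k+1}-\varphi_{\Delta t}(z^k)$, and let $\bar d$ be the maximum of $|d^k|$ over any finite number of initial steps. Fix $k$ and put $\eta_l=z^{k+l}-\varphi_{l\Delta t}(z^k)$.

The map $\varphi_{\Delta t}-\mathrm{Id}$ has Lipschitz constant at most $e^{L\Delta t}-1\le2L\Delta t$. Hence $\eta_0=0$ and $|\eta_{l+1}-\eta_l-d^{k+l}|\le2L\Delta t|\eta_l|$. For $l\le P$, it follows that

$$|\eta_l|\le C\bar d,\qquad\Big|\eta_l-\sum_{i<l}d^{k+i}\Big|\le CL\Delta t\,\bar d.$$

The exact solution $\varphi_t(z^k)$ satisfies (6) up to an error $CM_p\Delta t^{p+1}$. Subtract this relation from (6) and use $\gamma_i=\sum_{l>i}\alpha_l$ to obtain

$$\Big|\sum_{i<P}\gamma_id^{k+i}\Big|\le C\big(L\Delta t\,\bar d+M_p\Delta t^{p+1}\big).$$

By strong stability, the norms of the powers of the companion matrix of $\gamma$ are summable. Solving the recurrence, which is trivial for $P=1$, gives

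$$\bar d\le C\big(\zeta_0\Delta t+L\Delta t\,\bar d+M_p\Delta t^{p+1}\big),$$

with $C$ depending only on the method. If $CL\Delta t\le1/2$, the middle term can be absorbed. ∎

**Lemma 3 (Sampling inequalities).**

*(i) Let $\Omega$ be a box, and let the finite set $Y\subset\Omega$ meet every axis-parallel cube of side $H$ contained in $\Omega$. For $H\le H_0$ and $G\in W^{s,\infty}(\Omega)$,*

$$\|G\|_\infty\le C\big(\max_Y|G|+H^s\|\nabla^sG\|_\infty\big).$$

*Here $H_0$ and $C$ depend only on $s$ and the side lengths of $\Omega$.*

*(ii) Let $\gamma(1)\ne0$ and $G\in W^{p,\infty}(0,(p+P)\kappa)$. Then, with $C$ depending only on $\gamma$ and $p$,*

$$\|G\|_\infty\le C\Big(\max_{0\le j<p}\Big|\sum_{l<P}\gamma_lG((j+l)\kappa)\Big|+\kappa^p\|G^{(p)}\|_\infty\Big).$$

*Proof.* By testing against unit vectors, we may assume that $G$ is scalar.

(i) The fill distance of $Y$ in $\Omega$ is at most $CH$. Local polynomial reproduction [18, Theorem 3.14] then provides, for each $x\in\Omega$, weights $\omega_y$ indexed by $Y$. They vanish for $|y-x|>CH$, satisfy $\sum_y|\omega_y|\le C$, and give $\sum_y\omega_y\pi(y)=\pi(x)$ for all polynomials $\pi$ of degree less than $s$. Take $\pi$ to be the Taylor polynomial of $G$ at $x$. Then

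$$G(x)=\sum_y\omega_yG(y)+\sum_y\omega_y\big(\pi(y)-G(y)\big),$$

and Taylor's theorem gives the bound.

(ii) Rescale to $\kappa=1$. If $\pi\ne0$ has degree less than $p$, then $\sum_l\gamma_l\pi(\cdot+l)$ has the same degree, because the leading coefficient is multiplied by $\gamma(1)$. It cannot vanish at $p$ distinct points. The maximum in the statement is therefore a norm on these polynomials, equivalent to the supremum norm. Apply this equivalence to the Taylor polynomial of $G$ at $0$, and bound the remainder by $C\|G^{(p)}\|_\infty$. ∎
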